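# Wasserstein Survival Regression with Independent Errors from One or Two Subjects per Subgroup

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein regression relates the random survival distribution of a subgroup to its covariates. Its consistency theory lets subgroup sizes diverge, and without covariates the mean distribution is not identifiable from subgroups of bounded size. We show that variation in the covariates can replace replication. We consider bounded survival times whose subgroup quantile function is linear in the covariates, up to a mean-zero error process that is independent of the covariates and the censoring distribution and whose law is unknown. Censoring has a bounded density and leaves a positive probability of complete follow-up. With continuous covariates, one subject per subgroup identifies the regression function among models with an injective slope curve, a generic property for two or more covariates. With a single covariate, two subjects identify it among models with a Lipschitz intercept and a $C^2$ slope that has finitely many critical points with distinct values, however often the slope oscillates. One subject need not suffice there, and no fixed size suffices for all slopes. When the intercept is a Lipschitz function of the slope, with Lipschitz bound at least 3, the minimax rate for $n$ single-subject subgroups and $J$ equally spaced levels per covariate is $1/J+1/\log n$. An explicit transform of Kaplan-Meier curves attains this rate.

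**Keywords:** Fréchet regression, identifiability, minimax rate, right censoring, sparse sampling

## 1 Introduction

Survival data often come in subgroups, such as clinics, families or demographic cells. Two subgroups with the same recorded characteristics may still have different survival distributions. A regression analysis then aims at the typical survival distribution for given characteristics, although many subgroups contain only a few subjects.

Zhou and Müller (2025) approach this problem by treating each subgroup's survival distribution as a random element of the Wasserstein space. Their Wasserstein-Kaplan-Meier (WKM) estimator applies Fréchet regression (Petersen and Müller, 2019) to the Kaplan-Meier (KM) curves of the subgroups. As in their work on uncensored data (Zhou and Müller, 2023), a main motivation is to accommodate subgroups with a single subject. Their rate $n^{-1/2}+\lambda_n^{-1/4}$, however, requires the mean subgroup size $\lambda_n$ to grow faster than $\log n$. If every subgroup has one subject, each KM curve is a point mass, and so is the fitted distribution.

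Recent results suggest that large subgroups are unavoidable. Peng et al. (2026) show that the Wasserstein mean is not identifiable from samples of bounded size. Bourarach et al. (2026), answering a question of Bigot et al. (2018), obtain the minimax rate $n^{-1/2}+N^{-1/2}+(N\log n)^{-1/4}$ for uncensored samples of size $N$. Smoothness of the individual densities improves this rate but does not restore consistency for fixed $N$. Known remedies restrict the random distribution itself, through a parametric model (Peng et al., 2026), finitely many possible values (Vandermeulen and Scott, 2019), or a completeness condition (Newman, 2026).

We show that regression differs from mean estimation in this respect. Our model is the linear model with independent and identically distributed errors, applied to quantile functions as in Yang et al. (2020). The errors may be infinite-dimensional and have any law compatible with the model. If the slope function is zero, no fixed subgroup size identifies the intercept. For a generic slope, one or two subjects identify both coefficient functions.

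This paper makes three contributions, all under the error and censoring conditions of Section 3. First, with continuous covariates, one subject per subgroup suffices among injective slopes. For a single covariate, two subjects suffice among Lipschitz intercepts and generic smooth slopes, regardless of the number of oscillations. Counterexamples show that the second subject, the restriction on the slope and the independence of the errors cannot be dropped. Second, we determine the minimax rate for single-subject subgroups when the intercept is a Lipschitz function of the slope, for both discrete and continuous designs. Third, we construct confidence sets that are valid for every slope and, with one additional subject, shrink to the true regression function in the identified cases.

The closest earlier result is due to Hausman et al. (2021). They identify a linear quantile regression whose response has an independent additive error, when a continuous covariate has a strictly monotone coefficient. In our terms this is one uncensored subject per subgroup and an error that is constant across quantile levels. Reading moments of coefficients off polynomial conditional moments is a standard device for random coefficient models (Beran and Hall, 1992; Masten, 2018). The new identification argument concerns oscillating slopes. There the value of the slope no longer reveals a subject's rank, and we use critical values of the slope to locate one subject relative to another.

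Section 2 fixes notation. Section 3 describes the model and the estimators, Section 4 states the results, and Section 5 discusses their scope. Proofs are in the Supplementary Material.

## 2 Preliminaries

Time is scaled so that survival times lie in $[0,1]$. Let $\mathcal W$ be the set of probability measures on $[0,1]$. For a measure $\mu$, write $F_\mu^{-1}$ for its quantile function and $S_\mu$ for its survival function. The Wasserstein metric is
$$d_{\mathcal W}(\mu_1,\mu_2)=\|F_{\mu_1}^{-1}-F_{\mu_2}^{-1}\|_2,$$
where $\|\cdot\|_2$ is the norm of $L^2(0,1)$. It makes $\mathcal W$ compact. The conditional Fréchet mean $m(z)$ of a random measure $\mu$ given $Z=z$ has quantile function $E(F_\mu^{-1}\mid Z=z)$.

We write $\mathcal Z=[-1,1]^d$, and measure the distance between regression functions by
$$d_\infty(m,\tilde m)=\sup_{z\in\mathcal Z}d_{\mathcal W}\{m(z),\tilde m(z)\}.$$
For a multi-index $k$, put $|k|=\sum_l k_l$ and $b^k=\prod_l b_l^{k_l}$. The variable $U$ is uniform on $(0,1)$, and $\operatorname{clip}(x)$ is the point of $[0,1]$ nearest to $x$. The letters $c$ and $C$ denote positive constants that may change from line to line.

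## 3 Methodology

### 3.1 Regression model

Let $(Z_i,\mu_i,\nu_i)$, $i=1,\dots,n$, be independent copies of $(Z,\mu,\nu)$, consisting of a covariate vector, a survival distribution and a censoring distribution. Given these, subgroup $i$ has independent survival times $T_{ij}\sim\mu_i$ and censoring times $C_{ij}\sim\nu_i$, $j=1,\dots,N$. We observe $Z_i$, $Y_{ij}=\min(T_{ij},C_{ij})$ and $\delta_{ij}=\mathbf 1\{T_{ij}\le C_{ij}\}$. The size $N$ is fixed, and larger subgroups may be subsampled. We use the following conditions.

**(C1)** For deterministic functions $\alpha:(0,1)\to\mathbb R$ and $\beta:(0,1)\to\mathbb R^d$,
$$F_\mu^{-1}(p)=\alpha(p)+Z^{\rm T}\beta(p)+\varepsilon(p).\tag{1}$$
The process $\varepsilon$ has mean zero and is independent of $(Z,\nu)$. Almost surely, $\alpha+z^{\rm T}\beta+\varepsilon$ is the quantile function of an element of $\mathcal W$ for every $z\in\mathcal Z$.

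**(C2)** For all $z$, the function $G(t\mid z)=E\{S_\nu(t)\mid Z=z\}$ is $L$-Lipschitz in $t\in\mathbb R$, and $G(1\mid z)\ge\eta>0$.

**(C3)** The covariate takes values in $\mathcal Z_J$. Here $\mathcal Z_\infty=\mathcal Z$, and for odd $J\ge3$, $\mathcal Z_J$ is the grid in $\mathcal Z$ with $J$ equally spaced levels from $-1$ to $1$ in each coordinate. For some $\kappa>0$, $P(\|Z-z\|_\infty\le h)\ge\kappa h^d$ for all $z\in\mathcal Z_J$ and $0<h\le1$.

Under (C1), $m(z)$ has quantile function $\alpha+z^{\rm T}\beta$, and $\sum_l|\beta_l(p)|\le1/2$. We put $e=\alpha+\varepsilon$ and call $\theta=(\beta,\text{law of }e)$ a *model*. The measures $\mu$ need not have densities, and the censoring law need not be continuous in $z$. Further categorical covariates can be handled by stratification.

### 3.2 Local Kaplan-Meier estimator

For $z\in\mathcal Z$ and $t\in[-1,1]^N$, define the joint survival function
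$$S_z(t)=P\{e(U_j)+z^{\rm T}\beta(U_j)>t_j,\ j=1,\dots,N\},$$
where the $U_j$ are independent uniform variables, independent of $e$. We estimate it by localizing the product-limit estimator (Kaplan and Meier, 1958), in the spirit of Beran (1981).

Let $\ell=\lfloor n^{1/(3d+2)}\rfloor$ and $h=\ell^{-3}$. Select the first $\ell$ subgroups with $\|Z_i-z\|_\infty\le h$. For each, put
$$T_i^*=\min_j(T_{ij}-t_j),\qquad C_i^*=\min_j(C_{ij}-t_j).$$
The value $\min(T_i^*,C_i^*)=\min_j(Y_{ij}-t_j)$ is observed. So is the event $T_i^*\le C_i^*$, which occurs exactly when an uncensored subject attains this minimum. Let $\hat S_z(t)$ be the product-limit estimate of $P(T^*>0)$ from these data, and set $\hat S_z=0$ if fewer than $\ell$ subgroups are available. For $N=1$ this is the ordinary KM curve of the selected subjects.

**Lemma 1.** *Under (C1)–(C3), for every $z\in\mathcal Z_J$,*
$$E\int_{[-1,1]^N}|\hat S_z(t)-S_z(t)|\,dt\le Cn^{-\gamma},\qquad\gamma=\frac1{6d+4},$$
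*where $C$ depends only on $d,N,\kappa,\eta,L$.*

### 3.3 Regression with one subject per subgroup

For $N=1$, the curve $S_z$ describes the mixture of the subgroup distributions, which in general differs from $m(z)$. Its moments
$$M_j(z)=\int_0^1E\{e(p)+z^{\rm T}\beta(p)\}^j\,dp$$
are polynomials in $z$. The terms of degree $j$ do not involve the error, and those of degree $j-1$ involve it only through $Ee=\alpha$. These two degrees therefore determine the functionals
$$a_0(f)=\int_0^1f\{\beta(p)\}\,dp,\qquad a_1(f)=\int_0^1\alpha(p)f\{\beta(p)\}\,dp.$$

To extract them, let
$$K=\min\Big\{\frac{J-1}2,\ \Big\lceil\frac{\gamma\log n}{4d+6}\Big\rceil\Big\},\qquad n\ge2.$$
Let $\Delta=1/K$ if $J=\infty$, and otherwise let $\Delta$ be the largest multiple of the grid mesh not exceeding $1/K$. Then $\Delta\ge1/(2K)$. For $k\in\{0,\dots,K\}^d$, define the central difference
$$D_kf=(2\Delta)^{-|k|}\sum_{0\le i\le k}(-1)^{|k-i|}\binom ki f\{(2i-k)\Delta\}.$$
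It sends $z^k$ to $k!$ and annihilates every other monomial of degree at most $|k|+1$. Hence
$$a_i(b^k)=\frac{D_kM_{|k|+i}}{(|k|+i)!},\qquad i=0,1.\tag{2}$$
Define $\hat a_i$ by substituting $\hat M_0=1$ and $\hat M_j(z)=j\int_0^1t^{j-1}\hat S_z(t)\,dt$ in (2) and extending linearly.

We turn these moments into a distribution with a nonnegative polynomial kernel, as in spectral density estimation (Braverman et al., 2022). The Fejér-Korovkin kernel (Korovkin, 1960) is a probability density $(2\pi)^{-1}(1+2\sum_{k=1}^K\rho_k\cos kx)$ on $[-\pi,\pi]$ with $\rho_1=\cos\{\pi/(K+2)\}$. For $x\in[0,\pi]^d$ and $b\in[-1,1]^d$, put
$$\mathcal K_x(b)=\prod_{l=1}^d\frac1\pi\Big\{1+2\sum_{k=1}^K\rho_k\cos(kx_l)\cos(k\arccos b_l)\Big\}.$$
This is a polynomial in $b$, so we may define $\hat r_i(x)=\hat a_i(\mathcal K_x)$. Let $\hat A=\operatorname{clip}(\hat r_1/\hat r_0)$ where $\hat r_0>0$, and $\hat A=0$ elsewhere. Let $\hat X$ have density proportional to $\max(\hat r_0,0)$, which is possible because $\int\hat r_0=1$. The estimator is
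$$\hat m(z)=\text{law of }\operatorname{clip}\{\hat A(\hat X)+z^{\rm T}\cos\hat X\},\tag{3}$$
with the cosine taken coordinatewise. In effect, $\hat A$ is a kernel regression of the intercept on the unobserved slope.

### 3.4 Confidence sets

Let $J=\infty$. Write $\Theta_\Lambda$ for the set of models with a $\Lambda$-Lipschitz intercept, and $\Theta_\infty$ for the set of all models. With $\tilde S_z$ the joint survival function under $\tilde\theta$, define
$$\mathcal C_n=\Big\{\tilde\theta\in\Theta_\Lambda:\int_{\mathcal Z}\int_{[-1,1]^N}|\hat S_z(t)-\tilde S_z(t)|\,dt\,dz\le n^{-\gamma}\log n\Big\}.$$

## 4 Theory

Two models are *$N$-equivalent* if their functions $S_z$ for subgroups of size $N$ agree for all $z\in\mathcal Z$. By Lemma 1, when $J=\infty$ and (C2)–(C3) hold, models that generate the same law of censored data are $N$-equivalent. Conversely, $N$-equivalent models generate the same law of data when combined with the same law of $(Z,\nu)$.

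We call $\beta$ *injective* if it is one-to-one outside a null set. For $d=1$, we call $\beta$ *regular* if it belongs to $C^2[0,1]$, has finitely many critical points, and takes distinct values at these points. Regular slopes for $d=1$, and injective slopes for $d\ge2$, contain an open dense set of $C^2$ curves (Golubitsky and Guillemin, 1973).

**Theorem 1.** *Let $\theta$ and $\tilde\theta$ be $N$-equivalent models satisfying (C1). Then $m=\tilde m$ in each of the following cases.*

*(a) $N=1$, and in both models the intercept is a Borel function of the slope. This holds in particular if both slopes are injective.*

*(b) $N=2$ and $\beta$ is injective.*

*(c) $N=2$, $d=1$, both slopes are regular, and both intercepts are Lipschitz.*

*(d) $N=3$, $d=1$, $\beta$ is regular, and both intercepts are Lipschitz.*

Parts (a) and (c) give identification within a class of slopes. Parts (b) and (d) show that one more subject removes every restriction on the competing slope. No part depends on the dimension of the error or the number of oscillations. The next result shows why the hypotheses are there.

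**Theorem 2.** *Let $d=1$.*

*(a) If $\beta$ is regular and not monotone, with $|\beta|,|\beta'|\le1/10$, there are two $1$-equivalent models with slope $\beta$ and different Lipschitz intercepts.*

*(b) If $\beta\in C^1$ has period $1/(N+2)$, with $|\beta|,|\beta'|\le1/(2N+7)$, there are two $N$-equivalent models with slope $\beta$ and different Lipschitz intercepts. This includes $\beta=0$.*

*(c) Suppose independence of $\varepsilon$ and $Z$ is weakened to $E(\varepsilon\mid Z)=0$. Then, for every $N$, two specifications of (1) with strictly increasing slopes can have the same law of $(T_{i1},\dots,T_{iN})$ given $Z_i$ and different regression functions.*

For generic slopes, the smallest subgroup size that works for all error laws is thus one when $d\ge2$. When $d=1$ it is two, among regular slopes and Lipschitz intercepts.

To state rates, let $\mathcal A(\Lambda)$ be the set of models with $\alpha=A\circ\beta$ for some $\Lambda$-Lipschitz $A:\mathbb R^d\to\mathbb R$. For example, this covers a regression function in which a covariate rescales time, because its slope is then proportional to $\alpha$.

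**Theorem 3.** *Assume (C1)–(C3).*

*(a) Let $N=1$. For every Lipschitz $A:\mathbb R^d\to\mathbb R$, the estimator (3) satisfies*
$$E\,d_\infty(\hat m,m)\le\|\alpha-A\circ\beta\|_2+C\{1+\operatorname{Lip}(A)\}\Big(\frac1J+\frac1{\log n}\Big),$$
*where $C$ depends only on $d,\kappa,\eta,L$. In particular, $\hat m$ is consistent if $J=\infty$ and $\alpha$ is any Borel function of $\beta$.*

*(b) Let $N=1$ and $\Lambda\ge3$, and fix the law of $(Z,\nu)$. For all large $n$, uniformly in $J$,*
$$\inf_{\check m}\sup_{\theta\in\mathcal A(\Lambda)}E\,d_\infty(\check m,m)\asymp\frac1J+\frac1{\log n},$$
*where the infimum is over all estimators.*

*(c) For every fixed $N$ and $\Lambda\ge3$, the same minimax risk is at least $c_N/\log n$ for all large $n$, even without censoring.*

For a continuous design, the rate over $\mathcal A(\Lambda)$ is therefore $1/\log n$ for every fixed subgroup size. Replicates and uncensored follow-up improve only the constant. Grouping a continuous covariate into a few levels can lose more than efficiency: by the proof of (b), data at only $J$ covariate levels leave an ambiguity of order $1/J$ however large $n$ is.

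**Theorem 4.** *Assume (C1)–(C3) with $J=\infty$, and let $0<\Lambda\le\infty$. Uniformly over $\theta\in\Theta_\Lambda$,*
$$P(\theta\in\mathcal C_n)\ge1-C/\log n.$$
*Suppose in addition that either $N\ge2$ and $\beta$ is injective, or $N\ge3$, $d=1$, $\beta$ is regular and $\Lambda<\infty$. Then $\sup_{\tilde\theta\in\mathcal C_n}d_\infty(\tilde m,m)\to0$ in probability.*

The user need not verify the condition on the slope, since coverage holds without it.

## 5 Discussion

Under independent errors, consistent Wasserstein survival regression is possible with subgroups of one, two or three subjects. The rate for the whole regression function is logarithmic over $\mathcal A(\Lambda)$, and Theorem 3 shows that this cannot be avoided. Some summaries are much easier. The squared distance
$$d_{\mathcal W}^2\{m(z),m(z')\}=\int_0^1\{(z-z')^{\rm T}\beta(p)\}^2\,dp$$
involves only the moments (2) with $i=0$ and $|k|=2$. On a fixed grid with $J\ge5$, using all subjects at each level in the KM curves estimates it at rate $n^{-1/2}$, by inequality (S1) below, for any slope.

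Condition (C1) is stronger than the assumptions of Zhou and Müller (2025), whose errors may depend on the covariates and on the censoring distribution. It does not cover their simulation design or general random transport errors. Theorem 2(c) shows that some additional assumption is necessary. We have not determined the rate for oscillating slopes. The tuning constants were chosen to simplify the proofs, and the estimators have not been evaluated numerically.

# SUPPLEMENTARY MATERIAL

## S.1 Proofs

### S.1.1 Proof of Lemma 1

We use the inequality of Bitouzé et al. (1999). Let $\hat S$ be the product-limit estimator from $\ell$ independent and identically distributed observations with independent censoring. If $S$ and $G$ are the survival functions of the survival and censoring times, then for an absolute constant $C$ and all $x>0$,
$$P\Big\{\sqrt\ell\,\sup_uG(u)|\hat S(u)-S(u)|>x\Big\}\le2.5\,e^{-2x^2+Cx}.\tag{S1}$$

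We may assume that $n$ is large. The number of subgroups within distance $h$ of $z$ is binomial with mean at least $\kappa nh^d\ge\kappa\ell^2$. By Chebyshev's inequality it is below $\ell$ with probability $O(\ell^{-2})$. After extending the sample indefinitely, we may therefore treat the selected subgroups as $\ell$ independent draws conditioned on $\|Z-z\|_\infty\le h$.

Write $T_{ij}=F_{\mu_i}^{-1}(U_{ij})$, and define
$$T_{ij}^\circ=e_i(U_{ij})+z^{\rm T}\beta(U_{ij}),\qquad T_i^\circ=\min_j(T_{ij}^\circ-t_j).$$
Then $|T_i^\circ-T_i^*|\le h/2$. By (C1), the $T_i^\circ$ are independent of the $C_i^*$, and $P(T_i^\circ>u)=S_z(t+u\mathbf 1)$, where $S_z$ is defined on $\mathbb R^N$ by the same formula. Let $\hat S^\circ$ be the product-limit estimator based on $(T_i^\circ,C_i^*)$. Jensen's inequality and (C2) give
$$P(C_i^*>h)\ge(\eta-Lh)^N\ge(\eta/2)^N.$$
Thus (S1), after a shift of the time origin, yields
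$$E|\hat S^\circ(\pm h)-S_z(t\pm h\mathbf 1)|\le C\ell^{-1/2}.$$

By (C2), the probability that $|T_i^\circ-C_{i'}^*|\le h$ for some pair $i,i'$ is at most $2NLh\ell^2=2NL/\ell$. Outside this event, replacing $T^\circ$ by $T^*$ changes no censoring indicator and moves no observation past a censored one. By the redistribution-to-the-right construction (Efron, 1967), each uncensored observation keeps its KM mass. Hence
$$\hat S^\circ(h)\le\hat S_z(t)\le\hat S^\circ(-h).$$
Finally, $S_z(t-h\mathbf 1)-S_z(t+h\mathbf 1)\le\sum_jP(|T_{1j}^\circ-t_j|\le h)$, whose integral over $t\in[-1,1]^N$ is $O(h)$. The total error is $O(\ell^{-1/2})=O(n^{-\gamma})$. ∎

### S.1.2 Proof of Theorem 1

Call a quantity *shared* if it has the same value under $\theta$ and $\tilde\theta$.

**Step 1: shared quantities.** Quantile functions are nondecreasing, so the ordered survival times in a subgroup are $T_{(j)}=e(U_{(j)})+z^{\rm T}\beta(U_{(j)})$. Their moments are shared polynomials in $z$.

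Apply this to the maximum of $k+1\le N$ subjects, whose rank variable has density $(k+1)p^k$, and take the two highest degrees in $z$. It follows that
$$\int_0^1p^kf(\beta)\,dp\quad(k<N),\qquad\int_0^1\alpha f(\beta)\,dp\tag{S2}$$
are shared for all polynomials $f$. Since compactly supported finite signed measures are determined by their moments, they are shared for all bounded Borel $f$.

Now let $d=1$. The leading coefficient of $E\prod_jT_{(j)}^{k_j}$ is $E\prod_j\beta(U_{(j)})^{k_j}$. Using the two largest of $k+2\le N$ subjects, we find that
$$\int_0^1g\{\beta(q)\}\int_0^qp^kf\{\beta(p)\}\,dp\,dq\qquad(k\le N-2)\tag{S3}$$
is shared for bounded Borel $f$ and $g$.

For two subjects, take the coefficient of the second highest power of $z$ and use $Ee=\alpha$. This shows that
$$\int_0^1\Big[\alpha(q)g'\{\beta(q)\}\int_0^qf(\beta)\,dp+g\{\beta(q)\}\int_0^q\alpha f'(\beta)\,dp\Big]dq\tag{S4}$$
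is shared for monomials $f,g$. By linearity and approximation it is shared for $f,g\in C^1$.

**Step 2: parts (a) and (b).** In (a), write $\alpha=A\circ\beta$ and $\tilde\alpha=\tilde A\circ\tilde\beta$. By (S2), $\beta(U)$ and $\tilde\beta(U)$ have the same law, and $A=\tilde A$ almost everywhere under that law. Since $m(z)$ is the law of $A\{\beta(U)\}+z^{\rm T}\beta(U)$, we get $m=\tilde m$. An injective Borel function has a Borel left inverse, which gives the second sentence of (a).

For (b), we prove the following fact.

(∗) *If $\beta$ is injective on an interval $I$, and $\int_Ip^kf(\beta)\,dp$ is shared for $k=0,1$ and all bounded Borel $f$, then $\tilde\beta=\beta$ almost everywhere on $I$.*

Choose a bounded Borel function $R$ with $R\{\beta(p)\}=p$ almost everywhere on $I$. Expanding the square gives
$$\int_I\{p-R(\tilde\beta)\}^2dp=\int_I\{p-R(\beta)\}^2dp=0.$$
So the image of Lebesgue measure on $I$ under $p\mapsto(p,\tilde\beta(p))$ equals its image under $(R(\tilde\beta),\tilde\beta)$. By the case $k=0$, this is also its image under $(R(\beta),\beta)=(p,\beta(p))$. This proves (∗).

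Taking $I=(0,1)$ gives $\tilde\beta=\beta$ in (b), and (a) then applies.

**Step 3: critical values locate ranks.** Let $\beta$ be regular. For a level $y$, put
$$g(x)=x^2(1-x^2)_+^2,\qquad g_\delta(b)=g\{(b-y)/\delta\},\qquad w_\delta=\int_0^1g_\delta(\beta)\,dp.$$
The equation $\beta=y$ has finitely many solutions. A small neighborhood of a solution at which $\beta'\ne0$ contributes $O(\delta)$ to $w_\delta$. Hence $w_\delta=O(\delta)$ if $y$ is not a critical value.

If $y$ is a critical value, exactly one solution $p_y$ is a critical point. On one side of $p_y$, the set where $\delta/3\le|\beta-y|\le2\delta/3$ is an interval shrinking to $p_y$. Its length divided by $\delta$ tends to infinity, because $\beta'(p_y)=0$. Therefore
$$w_\delta/\delta\to\infty,\qquad\pi_\delta(dq):=\frac{g_\delta\{\beta(q)\}\,dq}{w_\delta}\ \text{ converges weakly to the point mass at }p_y.\tag{S5}$$
The critical points divide $[0,1]$ into finitely many intervals, called *pieces*, on each of which $\beta$ is strictly monotone.

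**Step 4: the slope in (c) and (d).** If $\beta$ has no critical point, (b) applies, so assume it has one.

In (c), $w_\delta$ is shared by (S2), so both slopes have the same critical values. The mean of $\pi_\delta$ is shared, so they have the same critical points. Take $g=g_\delta$ and $k=0$ in (S3), divide by $w_\delta$, and let $\delta\to0$. It follows that $\int_0^{p_y}f(\beta)\,dp$ is shared.

On each piece, $\beta$ and $\tilde\beta$ are thus strictly monotone with the same distribution. They also agree at an endpoint of the piece that is a critical point. Hence they are monotone in the same direction and coincide.

In (d), define $\tilde\pi_\delta$ from $\tilde\beta$ in the same way. By (S2) it has the same first two moments as $\pi_\delta$, so it also converges to the point mass at $p_y$. Now (S3) shows that $\int_0^{p_y}p^kf(\beta)\,dp$ is shared for $k=0,1$. Applying (∗) on each piece gives $\tilde\beta=\beta$.

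**Step 5: the intercept in (c) and (d).** Put $a=\alpha-\tilde\alpha$, which is Lipschitz. Fix a critical value $y$ and a function $f\in C^1$ that vanishes near $y$. Define
$$H(q)=\int_0^qf(\beta)\,dp,\qquad H_1(q)=\int_0^qaf'(\beta)\,dp.$$
By (S2), $\int ag_\delta'(\beta)\,dq=0$. Combining this with (S4) gives
$$\int_0^1a\,\{H-H(p_y)\}\,g_\delta'(\beta)\,dq=-w_\delta\int H_1\,d\pi_\delta.\tag{S6}$$

The factor $H-H(p_y)$ vanishes near $p_y$. For small $\delta$, the left side therefore comes from fixed small intervals around the other solutions of $\beta=y$. On each such interval, $|\beta'|$ is bounded below and $\psi=a\{H-H(p_y)\}/\beta'$ is Lipschitz. Integration by parts gives
$$\int\psi\,d\{g_\delta(\beta)\}=-\int\psi'g_\delta(\beta)\,dq=O(\delta).$$
The boundary terms vanish for small $\delta$, since at each endpoint either $\beta\ne y$ or $g_\delta(\beta)=g(0)=0$.

Dividing (S6) by $w_\delta$ and using (S5), we obtain $H_1(p_y)=0$. Here $f'$ can be any continuous function vanishing near $y$, and $\{\beta=y\}$ is a null set. Hence $\int_0^{p_y}a\,u(\beta)\,dp=0$ for every bounded Borel $u$. By (S2), the same holds with upper limit $1$, and therefore on every piece. Since $\beta$ is injective on each piece, $a=0$. ∎

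### S.1.3 Proof of Theorem 2

We construct the examples on a longer time interval and then map it affinely into $[0,1]$.

**A perturbation of the error.** Suppose $|\beta|,|\beta'|\le1$. Let $s(p,x)$ vanish unless $2\le x\le6$ and be $1/4$-Lipschitz in each argument. Let $\xi$ be uniform on $[0,6]$, and define $e_s(p)$ as the solution $x$ of
$$x+s(p,x)=2p+\xi.$$
The difference quotients of $e_s$ lie in $[7/5,3]$. Thus $e_s+z\beta$ is increasing for $|z|\le1$ and takes values in $[-1,9]$. After the map $x\mapsto(x+1)/10$, it defines a model whose intercept is Lipschitz.

Moreover, $P\{e_s(p)\le x\}=P\{e_0(p)\le x\}+s(p,x)/6$. Passing from $e_0$ to $e_s$ therefore changes the intercept and the distribution function of one subject by
$$-\frac16\int s(p,x)\,dx\qquad\text{and}\qquad\frac16\int_0^1s\{p,t-z\beta(p)\}\,dp,\tag{S7}$$
respectively.

**(a)** Multiply the given slope by $10$. Near an interior extremum, choose disjoint intervals $I_1$ and $I_2$ with the same image under $\beta$, such that $\beta'>0$ on $I_1$ and $\beta'<0$ on $I_2$. Let $u\ne0$ be smooth and supported in the interior of this image. Put
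$$\psi=u(\beta)\beta'\mathbf 1_{I_1\cup I_2}.$$
Then $\psi\in C^1$, and a change of variables gives $\int\psi f(\beta)\,dp=0$ for every bounded Borel $f$.

Let $\chi(x)=(1-|x-4|)_+$, and take $s=c\,\psi(p)\chi(x)$ with $c$ small. The second expression in (S7) vanishes for all $t$ and $z$, while the first is not identically zero.

**(b)** Multiply the slope by $2N+7$, and let $\lambda=1/(N+2)$. Let $V$ be uniform on $[0,\lambda]$, and let $v\in\{0,1\}^{N+1}$ be independent of $V$. List the set
$$\{i:v_i=1\}\cup\{N+1+i:v_i=0\}$$
as $x_1<\dots<x_{N+1}$, and put $x_0=0$ and $x_{N+2}=2N+3$. Define
$$e(p)=p-V\quad\text{for }p\le V,$$
$$e(p)=x_l+p-V-(l-1)\lambda\quad\text{for }V+(l-1)\lambda<p\le V+l\lambda,\quad1\le l\le N+2.$$
This function has slope one and upward jumps. So $e+z\beta$ is nondecreasing for $|z|\le1$, with values in $[-2,2N+5]$. Its mean is Lipschitz because $V$ has a bounded density.

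Fix $V$ and $z$. By periodicity, the cells $l=1,\dots,N+1$ contribute translates by $x_l$ of one and the same measure to the subgroup distribution. The two outer cells do not depend on $v$. The subgroup distribution is therefore affine in $v$, and its $N$-fold product is a polynomial of degree at most $N$ in $v$.

Let $v$ be uniform on the vectors of even parity in one model, and on those of odd parity in the other. These two laws agree on any $N$ coordinates, so the models are $N$-equivalent. On the other hand,
$$x_1=1+\sum_{k=1}^{N+1}\prod_{i\le k}(1-v_i).$$
Only the last product has different expectations under the two laws, and the difference is $2^{-N}$. For $0<p<\lambda$, the intercepts therefore differ by $2^{-N}p/\lambda$ before rescaling.

**(c)** Take the two rescaled processes $e$ from (b) with $\beta=0$, and set $F_\mu^{-1}=(2+Z)e/3$. The conditional mean is linear in $Z$, with strictly increasing slope $Ee/3$. The conditional laws of $N$ subjects agree, and the regression functions differ. ∎

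### S.1.4 Proof of Theorem 3

**Upper bound.** Let $W$ be the maximum of $\int_0^1|\hat S_z-S_z|\,dt$ over the at most $(2K+1)^d$ points used by the operators $D_k$. These points lie in $\mathcal Z_J$, so Lemma 1 gives $EW\le C(2K+1)^dn^{-\gamma}$.

At these points $|\hat M_j-M_j|\le jW$. The absolute values of the coefficients of $D_k$ sum to $\Delta^{-|k|}\le(2K)^{|k|}$. Thus (2) implies
$$|\hat a_i(b^k)-a_i(b^k)|\le2Ke^{2K}W.$$
The absolute values of the coefficients of the Chebyshev polynomial of degree $k$ sum to at most $3^k$, and $|\rho_k|\le1$. Put $r_i(x)=a_i(\mathcal K_x)$ and
$$\mathcal E=\int|\hat r_0-r_0|+\int|\hat r_1-r_1|.$$
The preceding bounds and the choice of $K$ give
$$E\mathcal E\le Ce^{(2d+3)K}n^{-\gamma}\le Cn^{-\gamma/2}.\tag{S8}$$

Let $\zeta_1,\dots,\zeta_d$ be independent with the Fejér-Korovkin density, independent of $U$. Define $X\in[0,\pi]^d$ by
$$\cos X_l=\cos\{\arccos\beta_l(U)+\zeta_l\}.$$
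Given $U$, the density of $X$ is $x\mapsto\mathcal K_x\{\beta(U)\}$. So $X$ has density $r_0$, and $A_K(X):=E\{\alpha(U)\mid X\}$ equals $r_1(X)/r_0(X)\in[0,1]$. In the Euclidean norm,
$$E\|\cos X-\beta(U)\|^2\le2d(1-\rho_1)\le\frac{d\pi^2}{(K+2)^2}.$$

Conditional expectation minimizes mean squared error. Hence $A_K(X)$ is at least as close to $\alpha(U)$ in mean square as $A(\cos X)$ is. Let $m_K(z)$ be the law of $\operatorname{clip}\{A_K(X)+z^{\rm T}\cos X\}$. Coupling it with $\alpha(U)+z^{\rm T}\beta(U)$ gives
$$d_\infty(m_K,m)\le\|\alpha-A\circ\beta\|_2+\{\operatorname{Lip}(A)+\sqrt d\}\frac{\pi\sqrt d}{K+2}.\tag{S9}$$

The laws of $\hat X$ and $X$ are within $\mathcal E$ in total variation. We also have the pointwise bound
$$r_0|\hat A-A_K|\le2|\hat r_0-r_0|+|\hat r_1-r_1|.$$
Where $\hat r_0\le0$, this follows from $r_0\le|\hat r_0-r_0|$. Where $\hat r_0>0$, it follows from $\hat r_0|\hat A-A_K|\le|\hat r_1-\hat r_0A_K|$.

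Since $|\hat A-A_K|\le1$ and all clipped values lie in $[0,1]$, we obtain
$$d_\infty(\hat m,m_K)\le\sqrt{\mathcal E}+\sqrt{2\mathcal E}.$$
Together with (S8) and (S9), this proves the inequality in (a) and the upper bound in (b). Consistency follows because Lipschitz functions are dense in $L^2$ of the law of $\beta(U)$.

For the lower bounds we use slopes whose only nonzero coordinate is the first, and write $z$ for the first covariate. It suffices to consider uncensored data, since censoring is a randomization common to all models.

**Lower bound $1/J$.** We use the perturbation of Section S.1.3 with $\beta(p)=p$. The choice of $s$ is a switching construction of the kind used in tomography (Lorentz, 1949). Let $\delta=1/(4J)$ and
$$s_0(p,x)=\frac\delta{16}\sin(\pi p/\delta)\,\mathbf 1_{[0,1/2]}(p)\,\chi(x).$$
Define the commuting shifts $\tau_zf(p,x)=f(p-\delta,x+z\delta)$. With the product running over the $J$ levels, put
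$$s=\prod_z\frac{I-\tau_z}2\,s_0.$$

No factor increases the Lipschitz constants, so both are at most $1/4$. The support of $s$ lies in $[0,3/4]\times[2,6]$. The shift $\tau_z$ preserves each line $x=t-zp$, so the second expression in (S7) vanishes at every level $z$. The models built from $e_0$ and $e_s$ therefore generate the same law of data.

For $1/4\le p\le1/2$, all the shifted arguments $p-i\delta$ with $0\le i\le J$ lie in $[0,1/2]$. Each shift reverses the sign of the sine, so
$$\int s(p,x)\,dx=\frac\delta{16}\sin(\pi p/\delta).$$
The two intercepts are thus at $L^2$ distance at least $c/J$. Both models belong to $\mathcal A(3)$, because the difference quotients of $e_0$ and $e_s$ are at most $3$. Every estimator has risk at least half this distance under one of them.

**Lower bound $1/\log n$.** Fix $N$, and set
$$R^2=2\log\{16(N+1)n\},\qquad\omega^2=2(N+10)\log(8n),\qquad\sigma=\frac1{10R}.$$
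Let $\phi$ be the standard normal density, and let $q$ be the quantile function of the standard normal law conditioned on $[-R,R]$. Let $\xi$ have this conditioned law. Independently, let $X$ have density $\phi(x)(1\pm\sin\omega x)$. The two signs define two models through
$$F_\mu^{-1}(p)=\tfrac12+\sigma\big[\xi+(2+Z)q(p)+\mathbf 1\{q(p)>X\}\big].$$
These are quantile functions with values in $[0,1]$. The slope is $\sigma q$, and the intercept is $\tfrac12+\sigma\{2q+P(X<q)\}$. The intercept is a function of the slope with Lipschitz constant at most $2+2\phi(0)<3$.

Two integrations by parts give, uniformly in $v$,
$$\int_{-\infty}^v\phi(x)\sin(\omega x)\,dx=-\frac{\phi(v)\cos(\omega v)}\omega+O(\omega^{-2}).$$
The density of $q(U)$ is at least $\phi(1)$ on $[-1,1]$. For large $n$, the intercepts are therefore at $L^2$ distance at least $c\sigma/\omega\ge c_N/\log n$.

To compare the data, fix $z$ and write $b=2+z\in[1,3]$ and $V_j=q(U_j)$. The survival times of a subgroup are a common function, under both models, of
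$$B_0=\xi+bX,\qquad B_j=\xi+bV_j\quad(j=1,\dots,N),$$
since $V_j>X$ exactly when $B_j>B_0$. Removing the conditioning from $\xi,V_1,\dots,V_N$ changes each law by at most $(N+1)e^{-R^2/2}=1/(16n)$ in total variation.

After this change, let $P_0$ be the law under which $X$ is also standard normal. The two laws of $B=(B_0,\dots,B_N)$ have densities $1\pm E_0(\sin\omega X\mid B)$ relative to its law under $P_0$. Substituting $\xi=B_0-bX$ and $V_j=X+(B_j-B_0)/b$ shows that, under $P_0$, the conditional law of $X$ given $B$ is normal with variance $(1+b^2+N)^{-1}\ge(N+10)^{-1}$. Hence
$$|E_0(\sin\omega X\mid B)|\le\exp\Big\{-\frac{\omega^2}{2(N+10)}\Big\}=\frac1{8n}.$$

The laws of one subgroup are thus within $1/(4n)$ in total variation, and the laws of the whole sample are within $1/4$. Le Cam's two-point inequality proves (c). Combining the case $N=1$ with the bound $c/J$ completes the proof of (b). ∎

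### S.1.5 Proof of Theorem 4

The coverage bound follows from Lemma 1, Fubini's theorem and Markov's inequality.

Give the models the product of the $L^2$ topology for $\beta$ and the weak topology for the law of $e\in\mathcal W$. Each coordinate of $\beta$ is a difference of two quantile functions with values in $[0,1]$, so $\beta$ ranges over a relatively compact set. The laws on the compact space $\mathcal W$ also form a compact set.

Along a convergent sequence of models, Skorokhod's representation gives $e_k\to e$ in $L^2$ almost surely. The constraints in (C1) and the Lipschitz bound on the intercept pass to the limit, so $\Theta_\Lambda$ is compact. Using the same uniform variables $U_j$ in all models also shows that $d_\infty(\tilde m,m)$ and
$$\mathcal D(\tilde\theta)=\int_{\mathcal Z}\int_{[-1,1]^N}|\tilde S_z(t)-S_z(t)|\,dt\,dz$$
are continuous functions of $\tilde\theta$.

If $\mathcal D(\tilde\theta)=0$, the two models are $N$-equivalent, because $S_z$ and $\tilde S_z$ are continuous in $z$ as elements of $L^1$. Theorem 1(b) or (d) then gives $\tilde m=m$. By compactness,
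$$\sup\{d_\infty(\tilde m,m):\tilde\theta\in\Theta_\Lambda,\ \mathcal D(\tilde\theta)\le x\}\to0\qquad\text{as }x\to0.$$
On the event $\theta\in\mathcal C_n$, every $\tilde\theta\in\mathcal C_n$ satisfies $\mathcal D(\tilde\theta)\le2n^{-\gamma}\log n$. The probability of this event tends to one, which proves the claim. ∎
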